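# The Critical Window of Graph Matching for Correlated Erdős–Rényi Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graph matching estimates the latent alignment of two correlated Erdős–Rényi graphs by minimizing the number of edge disagreements. Its threshold for exact recovery is known to first order: it is $nD\sim\log n$, for an explicit function $D$ of the edge probability $p$ and the correlation. We find the limiting probability of exact recovery when $nD=\log n+c$, at every edge density. The answer depends on $a=\lim p(1-p)\sqrt{n\log n}$. For $a=0$ it is a Poisson probability. For $0<a<\infty$ it is an explicit expression in a Hankel operator, and it vanishes at and below a finite value of $c$. For $a=\infty$ it jumps from $0$ to $1$ at $c=0$. Throughout the region where the limit is zero, every other estimator fails too.

## 1. Background and Overview

Given two graphs of the same order, graph matching seeks a bijection between their vertex sets that induces the fewest edge disagreements. When the graphs are correlated through a latent alignment, one would like to know how likely it is that this alignment is the unique solution.

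Following Pedarsani and Grossglauser (2011), Lyzinski, Fishkind and Priebe (2014) studied this question for Erdős–Rényi graphs with edge probability $p$ and edge correlation $\varrho$. Their Theorem 1 takes $p$ bounded away from $1$ and at least a large multiple of $\log n/n$. It shows that graph matching is strongly consistent if $\varrho\ge c_1\sqrt{\log n/(np)}$. It also shows that the expected number of bijections beating the latent alignment diverges if $\varrho\le c_3\sqrt{\log n/n}$.

Later results are phrased through the joint law $(p_{xy})$ of two corresponding edge indicators and the quantity
$$D=\left(\sqrt{p_{00}p_{11}}-\sqrt{p_{01}p_{10}}\right)^2 .$$
Cullina and Kiyavash (2016) proved that $nD\ge2\log n+\omega(1)$ suffices for exact recovery. Cullina and Kiyavash (2017) located the threshold at $np_{11}=\log n\pm\omega(1)$, under hypotheses which near the threshold require $p=O(n^{-1/2}/\log n)$. To our knowledge, the best result covering all densities is Theorem 4 of Wu, Xu and Yu (2022). It says that graph matching succeeds if $nD\ge(1+\epsilon)\log n$, and that every estimator fails if $nD\le(1-\epsilon)\log n$. Ganassali (2022) obtained the first-order threshold for Gaussian weights.

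Our main result, Theorem 1, resolves the remaining gap of width $\epsilon\log n$. It gives the limiting success probability when $nD-\log n$ converges, and it reveals a change of behavior at $p\asymp(n\log n)^{-1/2}$. Well below this density, failure comes from isolated vertices of the intersection graph. At this density, cycles of every fixed length contribute. Well above it, cycles of growing length make the transition sharp to within an additive $o(1)$. The converses cited above use only isolated vertices or transpositions.

Several ideas in the proof have earlier sources. Our union bounds use the edge-orbit calculation of Cullina and Kiyavash, and, as in Wu, Xu and Yu, they control the score of the latent alignment separately. Restricting a second moment to cycles with confined partial sums is a method used by Mathieu and Wilson (2013) for minimum mean-weight cycles. Ding, Wu, Xu and Yang (2021) used it, together with lower bounds on posterior mass, for planted matchings. Those two models have independent weights, whereas ours does not.

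Section 2 states the results, Section 3 discusses what they leave open, and Appendix A contains the proofs.

## 2. Graph Matching, the Random Model, and Main Results

### 2.1 Graph Matching

Let $G_1$ and $G_2$ be simple graphs on $n$ vertices. For a bijection $\psi:V(G_1)\to V(G_2)$, let $\Delta(\psi)$ count the vertex pairs whose adjacency in $G_1$ differs from the adjacency of their image in $G_2$. Let $\Psi$ be the set of minimizers of $\Delta$.

### 2.2 Correlated Erdős–Rényi Graphs

Let $p\in(0,1)$ and $\varrho\in[0,1]$ depend on $n$, and put $q=1-p$. The two graphs are generated on a common vertex set $V$. Independently for each vertex pair, its two edge indicators have joint law
$$p_{11}=p^2+\varrho pq,\qquad p_{00}=q^2+\varrho pq,\qquad p_{01}=p_{10}=(1-\varrho)pq .$$
Then $G_2$ is relabeled by a uniformly random bijection $\Phi$, the latent alignment. Define
$$P_n=\mathbb P(\Psi=\{\Phi\}),\qquad P_n^*=\max_{\hat\Phi}\mathbb P(\hat\Phi=\Phi),$$
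where the maximum is over all estimators based on $(G_1,G_2)$. Clearly $P_n\le P_n^*$.

### 2.3 The Limiting Probability of Exact Recovery

For $a\in[0,\infty)$ put $h_j=a^j/j!$. On $\ell^2(\{1,2,\dots\})$, define a vector and two self-adjoint Hilbert–Schmidt operators by
$$g_x=h_x,\qquad J_{xy}=h_{x+y-1},\qquad K_{xy}=h_{x+y}.$$
They satisfy $J^2=K^2+gg^T$. Set
$$c_*(a)=2\log\|J\|-2a,\qquad c_*(0)=-\infty .$$
For real $c$ put $\nu=e^{-c-2a}$, so that $c>c_*(a)$ exactly when $\nu\|J\|^2<1$. In that case define
$$\gamma_i=\nu\,\langle g,K^i(I-\nu K^2)^{-1}g\rangle\qquad(i=0,1),$$
$$F(a,c)=(1-\gamma_0)\left(1+\nu e^{-2\gamma_0-\gamma_1}\right)\exp\left\{-\nu\left(1+\gamma_1-\|g\|^2\right)\right\}.$$

**Theorem 1.** *Suppose that $pq\sqrt{n\log n}\to a\in[0,\infty]$ and $nD-\log n\to c\in[-\infty,\infty]$.*

*i) If $c=\infty$, or if $a=\infty$ and $c>0$, then $P_n\to1$.*

*ii) If $a<\infty$ and $c_*(a)<c<\infty$, then $P_n\to F(a,c)\in(0,1)$.*

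*iii) If $a<\infty$ and $c\le c_*(a)$, or if $a=\infty$ and $c<0$, then $P_n^*\to0$.*

The proof is in Appendix A.

Every parameter sequence has a subsequence along which $a$ and $c$ exist, and the only pair not covered is $(a,c)=(\infty,0)$. That pair does not determine a limit. Indeed, $P_n$ is continuous in $\varrho$, so parts i and iii imply that every limit in $[0,1]$ occurs there.

At the sparse end, $F(0,c)=(1+e^{-c})\exp(-e^{-c})$. Since $a\le\|J\|\le e^a-1$, the critical value $c_*(a)$ is negative, and it equals $2\log a+o(1)$ as $a\to0$. Testing $J$ on the indicator of $\{1,\dots,\lfloor a\rfloor\}$ shows that $c_*(a)\to0$ as $a\to\infty$.

For fixed $p$ we have $nD=n\varrho^2/4+o(1)$ near the threshold. Hence, for each fixed $\epsilon>0$, graph matching succeeds at $n\varrho^2=4\log n+\epsilon$, and every estimator fails at $n\varrho^2=4\log n-\epsilon$.

The proof of part i also gives strong consistency.

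**Corollary 2.** *If $nD\ge\frac32\log n+\log\log n$ for all large $n$, then with probability one $\Psi=\{\Phi\}$ for all but finitely many $n$.*

Since $D\ge\varrho^2pq/4$, this contains Theorem 1.i of Lyzinski, Fishkind and Priebe.

## 3. Discussion

The first-order threshold has the same form at all densities, but the transition does not. For $a<\infty$, recovery with probability tending to one requires $nD-\log n\to\infty$, whatever the estimator (see (1) below). For $a=\infty$, any fixed positive excess is enough.

Two finer questions remain. We have not determined the scale of the jump at $(a,c)=(\infty,0)$. In part ii, an estimator can also gain by guessing among tied solutions, and we show only that the limit points of $P_n^*$ lie between $F$ and $(1+F)/2$. Our results concern the exact optimizer and do not supply an efficient algorithm.

## Appendix A. Proofs of Theorem 1 and Corollary 2

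Part i and the corollary are proved in Sections A.2–A.3, part ii in Sections A.4–A.5, and part iii in Sections A.6–A.8.

Complementing both graphs lets us assume $p\le1/2$. We undo the relabeling, so that $\Phi=\mathrm{id}$. For a vertex pair $f$, let $A_f$ and $B_f$ be its indicators in $G_1$ and $G_2$. Let $H=G_1\cap G_2$. A permutation $\sigma\ne\mathrm{id}$ is a *rival* if $\Delta(\sigma)\le\Delta(\mathrm{id})$. Equivalently, its *overlap* $\sum_fA_fB_{\sigma f}$ is at least that of the identity. "With high probability" means with probability $1-o(1)$.

### A.1 Supporting Results

Put $\theta=p_{01}/\sqrt{p_{00}p_{11}}\in[0,1]$, so that $D=p_{00}p_{11}(1-\theta)^2$. Raising the overlap by one replaces pairs of types $01$ and $10$ by pairs of types $00$ and $11$. The likelihood ratio of $\sigma$ to the identity is therefore
$$R_\sigma=\prod_f\frac{p_{A_fB_{\sigma f}}}{p_{A_fB_f}}=\theta^{\Delta(\sigma)-\Delta(\mathrm{id})},$$
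with $0^0=1$. Thus a uniformly chosen element of $\Psi$ is an optimal estimator, and
$$1-P_n^*\le1-P_n\le2(1-P_n^*).\tag{1}$$
The posterior mass of the true alignment is $1/\sum_\sigma R_\sigma$. The probability that an estimator is correct while its output has posterior mass at most $\epsilon$ is at most $\epsilon$. Hence
$$\textstyle\sum_\sigma R_\sigma\to\infty\text{ in probability}\quad\Longrightarrow\quad P_n^*\to0.\tag{2}$$

For fixed $n$ and $p$, the probability $P_n^*$ is nondecreasing in $\varrho$, because resampling randomly chosen pairs of $G_2$ simulates any smaller correlation.

Write $p_1=p$, $p_0=q$ and $\iota(x,y)=\log\frac{p_{xy}}{p_xp_y}$, and let $\mathcal I=\sum p_{xy}\iota(x,y)$. Differentiation gives
$$\frac{dD}{d\varrho}=pq(1-\theta)(1+2\sqrt D),\qquad\frac{d\mathcal I}{d\varrho}=2pq\log\frac1\theta\ge2pq(1-\theta).$$
So $D$ increases continuously from $0$ to $pq$, and
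$$\mathcal I\ge\frac{2D}{1+2\sqrt D}.\tag{3}$$

Let $T$ be a symmetric $2\times2$ matrix, and let $\mathcal O$ be an orbit of $\sigma$ on vertex pairs. Summing over all values of the indicators on $\mathcal O$ gives
$$\sum\prod_{f\in\mathcal O}T(A_f,B_f)\,T(A_f,B_{\sigma f})=\operatorname{tr}T^{2|\mathcal O|}.\tag{4}$$

Let $N_\sigma$ be the number of pairs moved by $\sigma$, and $Y_\sigma$ the number of edges of $H$ among them. If $\sigma$ moves $k$ vertices, at most $k/2$ pairs meeting its support are fixed. Hence $N_\sigma\ge k(n-1-k/2)$. The next bound is essentially that of Cullina and Kiyavash (2017).

**Lemma 3.** *For $z\ge1$ and $y\ge0$,*
$$\mathbb P(\sigma\text{ is a rival},\ Y_\sigma\ge y)\le z^{-y}\left[(1+(z-1)p_{11})^2-2\left(\sqrt{zp_{00}p_{11}}-p_{01}\right)^2\right]^{N_\sigma/2}.$$

**Proof.** Multiply the entry $p_{11}$ of $(p_{xy})$ by $z$, and let $T$ be the entrywise square root of the result. Then $\det T\ge0$. A configuration of the moved pairs that belongs to the event therefore has probability at most
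$$z^{-y}\prod_f T(A_f,B_f)^2\le z^{-y}\prod_f T(A_f,B_f)T(A_f,B_{\sigma f}).$$
Apply (4) and the inequality $\operatorname{tr}T^{2r}\le(\operatorname{tr}T^4)^{r/2}$ for $r\ge2$. Finally, $\operatorname{tr}T^4=(\operatorname{tr}T^2)^2-2(\det T)^2$ is the bracketed expression. ∎

We also use two standard Poisson approximations.

* *Le Cam's inequality.* Suppose independent random vectors are each zero or a coordinate vector, and are nonzero with probabilities $\epsilon_i$. Their sum is within total variation distance $\sum\epsilon_i^2$ of a vector of independent Poisson variables with the same means.
* *The Chen–Stein bound* (Arratia, Goldstein and Gordon, 1989). Suppose each indicator $X_\alpha$ is independent of the family of indicators outside a neighborhood $\mathcal N_\alpha\ni\alpha$. Then $\sum X_\alpha$ is within total variation distance $b_1+b_2$ of the Poisson law with the same mean, where
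$$b_1=\sum_\alpha\sum_{\alpha'\in\mathcal N_\alpha}\mathbb EX_\alpha\,\mathbb EX_{\alpha'},\qquad b_2=\sum_\alpha\sum_{\alpha'\in\mathcal N_\alpha\setminus\{\alpha\}}\mathbb EX_\alpha X_{\alpha'}.$$

### A.2 No Rival Moves Many Vertices

**Lemma 4.** *Suppose that $nD\le2\log n$. Suppose also that either $nD\ge\log n$, or $\theta\to0$ and $nD\ge\frac12\log n$. With probability $1-O(n^{-2})$, no rival moves $n/\log^2n$ or more vertices.*

**Proof.** For $k\ge n/\log^2n$ there are $e^{O(k\log\log n)}$ sets of size $k$. An estimate that fails for one such set with probability $e^{-\Omega(k\log n)}$ may therefore be assumed for all of them. By passing to subsequences, it suffices to treat two cases.

*Case 1: $\theta\to0$.* Since $p_{00}\ge1/4$, we have $p^2\le p_{11}=O(D)$. So $p_{00}\to1$ and $p_{11}\sim D$. The expected number of edges of $H$ meeting a $k$-set is at least $(\frac14-o(1))k\log n$. By Chernoff's bound we may assume that there are at least $\frac18k\log n$. Then $Y_\sigma\ge\frac19k\log n$ whenever $\sigma$ moves $k$ vertices.

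Take $z=e^{18}$ in Lemma 3. The bracket is $1-2p_{11}+o(p_{11})\le1$, so the bound is at most $n^{-2k}$. There are at most $n^k$ such permutations, which settles this case.

*Case 2: $\theta\ge\theta_0>0$ and $nD\ge\log n$.* The identity
$$\sqrt D=\frac{\varrho\,\theta}{(1-\varrho)(1+\theta)}$$
gives $\varrho^2\le C_0\log n/n$ for a constant $C_0\ge2$. Put $\delta=1/C_0$.

We have $e^{\iota(0,1)}=1-\varrho$. The numbers $e^{\iota(0,0)}$ and $e^{\iota(1,1)}$ are at least $1$, and their product is at most $\theta_0^{-2}$. So $\iota$ is bounded. Since $\sum p_xp_y(e^\iota-1)^2=\varrho^2$, it follows that $\sum p_{xy}\iota^2=O(\log n/n)$. Also $n\mathcal I\ge2\log n-o(1)$ by (3).

For $S$ containing the support of $\sigma$, put $X_S(\sigma)=\sum_{f\cap S\ne\emptyset}\iota(A_f,B_{\sigma f})$. A rival satisfies $X_S(\sigma)\ge X_S(\mathrm{id})$, because the difference is $\log R_\sigma$. The matrix $(p_{xy}/\sqrt{p_xp_y})$ has eigenvalues $1$ and $\varrho$, so (4) gives
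$$\mathbb Ee^{X_S(\sigma)}=\prod_{\mathcal O}\left(1+\varrho^{2|\mathcal O|}\right)\le\exp\left(\varrho^2n_{\rm fix}+\varrho^4n^2\right).\tag{5}$$
Here the product is over orbits of pairs meeting $S$, and $n_{\rm fix}$ counts those of length one.

First suppose that $\sigma$ moves $k\le(1-\delta)n$ vertices, and let $S$ be its support. Then $\mathbb EX_S(\mathrm{id})\ge(1+\delta-o(1))k\log n$, and the variance is $O(k\log n)$. By Bernstein's inequality we may assume $X_S(\mathrm{id})\ge(1+\delta/2)k\log n$. Since $n_{\rm fix}\le k/2$, (5) and Markov's inequality bound the total contribution of these permutations by
$$\sum_{k\ge n/\log^2n}n^{-\delta k/2}e^{O(\log^2n)}=O(n^{-2}).$$

Next suppose that $\sigma$ fixes $j<\delta n$ vertices, and take $S=V$. Bernstein's inequality gives $X_V(\mathrm{id})\ge n\log n-n/2$ except with probability $e^{-\Omega(n/\log n)}$. Since $n_{\rm fix}\le(j^2+n)/2$, the right side of (5) is at most $n^{j/2}e^{O(\log^2n)}$. These permutations contribute at most
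$$e^{-n\log n+n/2+O(\log^2n)}\sum_j\frac{n!}{j!}n^{j/2}\le e^{-n/2+o(n)}.\qquad∎$$

### A.3 Proof of Theorem 1, Part i, and of Corollary 2

Suppose $\log n+\epsilon\le nD\le2\log n$ for a fixed $\epsilon>0$. Lemma 4, and Lemma 3 with $z=1$, give
$$1-P_n\le\sum_{2\le k<n/\log^2n}n^ke^{-Dk(n-1-k/2)}+O(n^{-2})=O\left(n^2e^{-2nD}+n^{-2}\right).$$
By (1) and monotonicity, this bound remains valid up to a factor $2$ for every larger $\varrho$. This proves part i for $c=\infty$. At $nD=\frac32\log n+\log\log n$ the bound is $O(1/(n\log^2n))$, so the Borel–Cantelli lemma gives Corollary 2.

Now let $a=\infty$ and $0<c<\infty$. The $k$th term of the sum is at most $e^{-ck/2}$ for large $n$. By dominated convergence it suffices to show, for each fixed $k$, that a permutation $\sigma$ moving $k$ vertices is a rival with probability $o(n^{-k})$.

Whenever $a=\infty$ and $c$ is finite,
$$\theta\log n\to\infty.\tag{6}$$
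Otherwise, along a subsequence, $p_{11}=O(D)$ and $p_{01}=\theta\sqrt D/(1-\theta)=O((n\log n)^{-1/2})$, contradicting $a=\infty$.

Let $\mathbb Q$ have density proportional to $\sqrt{R_\sigma}$ with respect to $\mathbb P$. The computation in Lemma 3 gives $\mathbb E\sqrt{R_\sigma}=O(n^{-k})$, and
$$\mathbb P(R_\sigma\ge1)=\mathbb E\sqrt{R_\sigma}\cdot\mathbb E_{\mathbb Q}\left[R_\sigma^{-1/2};\,R_\sigma\ge1\right].$$
It is thus enough to show that $|\log R_\sigma|\to\infty$ in $\mathbb Q$-probability.

Different orbits are independent under $\mathbb Q$. Fix a cycle of $\sigma$ of length $l\ge2$. With each of the $n-k$ fixed vertices it forms an orbit of $l$ pairs. The changes of overlap on these orbits are i.i.d. and bounded by $l$. They are symmetric, because rotating the alternating cyclic sequence of $B$'s and $A$'s by one place preserves its weight and reverses the change. The configuration with one pair of type $11$ and all others of type $00$ has change $-1$. Its $\mathbb Q$-probability is at least a constant times $p_{01}\sqrt{p_{11}}$.

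The sum of these changes therefore has variance
$$v_n\ge C^{-1}np_{01}\sqrt{p_{00}p_{11}}=C^{-1}nD\,\theta/(1-\theta)^2.$$
By (6), both $v_n$ and $v_n\log^2(1/\theta)$ tend to infinity. So the sum is asymptotically normal, and its contribution to $\log R_\sigma$ has diverging standard deviation. That contribution falls in an interval of given length with probability $o(1)$, uniformly in the interval's position. Conditioning on the other orbits completes the proof. ∎

### A.4 For Finite $a$ and $c$, Graph Matching Reduces to a Poisson Assignment Problem

Assume that $a<\infty$ and $c\in\mathbb R$. Put $d=np_{11}$ and $\beta=np_{01}^2$. We have $p=O((n\log n)^{-1/2})$ and
$$np_{00}p_{11}=nD+2np_{01}\sqrt D+np_{01}^2.\tag{7}$$
Consequently
$$d=\log n+c+2a+o(1),\qquad ne^{-d}\to\nu,\qquad d\beta\to a^2,\qquad\theta\to0.$$

Let $j_v$ be the degree of $v$ in $H$, and let $L=\{v:j_v\le\frac1{100}\log n\}$. For $u\ne v$ put $W_{uv}=\sum_{x\ne u,v}A_{ux}B_{vx}$. The following hold with high probability.

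* **(E1)** $|L|\le n^{0.06}$.
* **(E2)** In $G_1\cup G_2$, the set $L$ spans no edge, and each vertex has at most two neighbors in $L$. A vertex with an $H$-neighbor in $L$ has no other neighbor in $L$.
* **(E3)** Every set of $k\le2n^{0.06}$ vertices spans at most $3k$ edges of $G_1$.
* **(E4)** $W_{uv}\le\frac1{1000}\log n$ for all $u\ne v$.

To verify these, condition on any bounded number of pairs. By Chernoff's bound, $r\le3$ specified vertices then all lie in $L$ with probability at most $n^{-0.943r}$. This gives (E1). The three configurations excluded by (E2) have expected counts $O(n^{0.12}p)$, $O(n^{1.18}p^3)$ and $O(n^{1.12}p_{11}p)$, all $o(1)$. The union bound for (E3) is $\sum_k(nk^3p^3)^k=o(1)$. Finally, $W_{uv}$ is binomial with mean $o(1)$, so $\mathbb P(W_{uv}\ge t)\le1/t!$, which gives (E4).

**Lemma 5.** *With high probability every member of $\Psi$ is supported in $L$.*

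**Proof.** If $\sigma$ moves $k\ge2|L|$ vertices, then $Y_\sigma\ge k\log n/500$. For $z=e$ the bracket in Lemma 3 is $1-2p_{11}+O(1/n)$. The probability of such a rival with $k<n/\log^2n$ is therefore at most $\sum_{k\ge2}(Cn^{-1/500})^k=o(1)$. With Lemma 4, we may assume that the support $S$ of every $\sigma\in\Psi$ has $|S|\le2|L|$.

Suppose $S'=S\setminus L$ is nonempty. Delete the vertices of $S'$ from the cycles of $\sigma$ and fix them, obtaining $\sigma'$. The two permutations agree outside $S''=S'\cup\sigma^{-1}(S')$, so we need only compare pairs meeting $S''$.

By (E2) and (E3), $S$ spans at most $5|S'|$ edges of $G_1$. By (E4), the pairs meeting $S''$ then contribute at most $|S'|(\frac1{500}\log n+5)$ to the overlap of $\sigma$. Under $\sigma'$, the edges of $H$ from $S'$ to $V\setminus S$ contribute at least $|S'|(\frac1{100}\log n-10)$. This contradicts $\sigma\in\Psi$. ∎

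Define the *cost* of a subgraph of the complete directed graph on $L$ as the sum of $j_v$ over its vertices minus the sum of $W_{uv}$ over its arcs. Paths and cycles are directed, and cycles have at least two vertices. By (E2), the overlap lost by a permutation supported in $L$ is the total cost of its nontrivial cycles. Thus, with high probability,
$$\Psi=\{\mathrm{id}\}\iff\text{every cycle in }L\text{ has positive cost}.\tag{8}$$

**Lemma 6.** *With total variation error $o(1)$, the variables $W_{uv}$ for distinct $u,v\in L$ may be replaced by variables that are i.i.d. Poisson$(\beta)$ given $H$.*

**Proof.** Let $V'$ be the set of vertices outside $L$ with no $H$-neighbor in $L$. On (E2), only $x\in V'$ contribute to these $W_{uv}$, so we may restrict the sums to $V'$.

Condition on a graph $H$ satisfying (E1). Then $|V'|=n-O(n^{0.07})$. The nonedges of $H$ are independent, and each has type $10$, and type $01$, with probability $p'=p_{01}/(1-p_{11})$. So the vertices of $V'$ contribute independent matrices. Each matrix is a specified off-diagonal coordinate matrix with probability $p'^2(1-2p')^{|L|-2}$. It is nonzero and not of this form with probability at most $(2|L|p')^3$.

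By Le Cam's inequality and a comparison of Poisson means, the total error is of order at most
$$n(|L|p')^3+n(|L|p')^4+|L|^2\left|\,|V'|p'^2(1-2p')^{|L|-2}-\beta\right|=o(1).\qquad∎$$

### A.5 Proof of Theorem 1, Part ii

We work in the model of Lemma 6. Let $N_j$ be the number of vertices of degree $j$ in $H$. For fixed $j$ and $r$, its $r$th factorial moment is asymptotic to $(\nu d^j/j!)^r$, by the usual computation (Bollobás, 2001, Chapter 3). Hence
$$N_0\Rightarrow\text{Poisson}(\nu),\qquad N_j/d^j\to\nu/j!\ \text{ in probability for }j\ge1.\tag{9}$$

**Obstructions.** Call a vertex of degree zero a *root*. An *obstruction* is a path or cycle with at least two vertices, at most one root, and cost at most $0$, in which every proper subpath other than a lone root has positive cost. All subpaths of a cycle count as proper.

Closing a path cannot raise its cost, and two roots form a cycle of nonpositive cost. Conversely, if $N_0\le1$, any cycle of nonpositive cost contains an obstruction, by minimality. So the right side of (8) holds exactly when $N_0\le1$ and there is no obstruction.

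The *pattern* of an obstruction is its list of degrees and arc weights. The *mass* of a pattern is $\prod h_{j_v}\prod h_{W_{uv}}$, taken over its vertices and arcs.

Consider an obstruction of cost $-t\le0$, with nonroot vertices $v_1,\dots,v_k$ in order. Once $y_1$ is chosen, the equations
$$j_{v_i}=y_i+x_i,\qquad W_{v_iv_{i+1}}=x_i+y_{i+1}\quad(i<k)$$
determine integers $x_i$ and $y_i$. The subpath from $v_r$ to $v_s$, for $r\le s$, costs $y_r+x_s$. A root $v_0$ cannot be interior to a path obstruction, since the cost would then be a sum of two positive costs. Write $g^{(t)}_x=h_{x-t}\mathbf 1\{x>t\}$ for $x\ge1$ and any integer $t$. There are four kinds of obstruction.

1. *Paths without a root, $k\ge2$.* Take $y_1=0$. The conditions are $x_k=-t$, $x_s\ge1$ for $s<k$, and $y_r\ge1+t$ for $r>1$. The total mass is at most $\langle g,K^{2k-3}g^{(t)}\rangle$.

2. *Paths with a root at one end, $k\ge1$.* If the root comes first, take $y_1=W_{v_0v_1}$. The conditions are $x_k=-t$, $x_s\ge1$ for $s<k$, and all $y_r\ge1+t$. Including the reversed paths, the total mass is at most $2\langle g,K^{2k-2}g^{(t)}\rangle$.

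3. *Cycles with a root, $k\ge1$.* Take $y_1=W_{v_0v_1}$, so that $W_{v_kv_0}=x_k+t$. The conditions are that all $x_s\ge1$ and all $y_r\ge1+t$. The total mass is at most $\langle g,K^{2k-1}g^{(-t)}\rangle$.

4. *Cycles without a root, $k\ge2$.* Here $W_{v_kv_1}=x_k+y_1+t$. The conditions are $y_r+x_s\ge1$ for $r\le s$, and $y_r+x_s\ge1+t$ for $r>s$. Choose $y_1$ so that $\min_s x_s=0$; then all $y_r\ge1$. The total mass is at most $\|J\|^{2k-2}\|J\|_{\rm HS}^2$. For $t=0$ it is the sum over $x_s\ge0$, $y_r\ge1$ minus the sum over $x_s\ge1$, $y_r\ge1$, which equals $\operatorname{tr}J^{2k}-\operatorname{tr}K^{2k}$. Each cycle is listed $k$ times.

For the first three kinds, the bounds are equalities when $t=0$.

**Small obstructions of cost zero.** Fix $M$, and count the obstructions of cost zero whose degrees sum to at most $M$. They have finitely many patterns. By (9) and $d\beta\to a^2$, their mean number given $H$ is $\Lambda_M+N_0\Lambda_M'+o_{\mathbb P}(1)$. As $M\to\infty$, the constants $\Lambda_M$ and $\Lambda'_M$ increase to
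$$\Lambda=\sum_{k\ge2}\nu^k\langle g,K^{2k-3}g\rangle+\sum_{k\ge2}\frac{\nu^k}{k}\left(\operatorname{tr}J^{2k}-\operatorname{tr}K^{2k}\right),\tag{10}$$
$$\Lambda'=\sum_{k\ge1}\nu^k\left\langle g,\left(2K^{2k-2}+K^{2k-1}\right)g\right\rangle.$$

Apply the Chen–Stein bound given $H$, with one indicator for each path or cycle and each admissible choice of its arc weights. Two indicators are neighbors if they share an arc. By (9), a fixed configuration with degree sum $j$ has $O_{\mathbb P}(d^j)$ placements. Prescribed arc weights with sum $w$ have probability $O(d^{-w})$.

Neighbors share a vertex of positive degree, so $b_1=O_{\mathbb P}(1/d)$. Now suppose two distinct neighbors can occur together. Their intersection is a disjoint union of proper subpaths of one of them, and it contains an arc. It therefore has cost at least $1$. Their union then has cost at most $-1$, so $b_2=O_{\mathbb P}(1/d)$.

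Thus the count is asymptotically Poisson given $H$. The same holds for each kind separately. So far we have not used $c>c_*(a)$.

**The remaining obstructions.** Now assume $\nu\|J\|^2<1$. By continuity, choose $a'>a$ and $\nu'>\nu$ with $\nu'\|J(a')\|^2<1$.

On (E1) and (E2), an obstruction has $l\le n^{0.06}$ vertices, and they are pairwise nonadjacent in $H$. For large $n$, uniformly in $l\le n^{0.06}$ and $j\le\log n$,
$$n\,\mathbb P\left(\mathrm{Bin}(n-l,p_{11})=j\right)\le\nu'd^j/j!.$$
Also $\beta\le a'^2/d$. On these events, the expected number of copies of a pattern with $l$ vertices and cost $-t$ is therefore at most $\nu'^{\,l}(a'/d)^t$ times its mass computed at $a'$.

Since $\|K\|\le\|J\|$ and $\|g^{(t)}\|\le\|g\|$, the four bounds above make these quantities summable. Obstructions of negative cost contribute $O(1/d)$. Those of cost zero and degree sum above $M$ contribute an amount that tends to zero as $M\to\infty$, uniformly in large $n$.

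Letting $n\to\infty$ and then $M\to\infty$ gives
$$P_n\to e^{-\nu-\Lambda}\left(1+\nu e^{-\Lambda'}\right)\in(0,1).$$
Here $\Lambda'=2\gamma_0+\gamma_1$, and the first sum in (10) is $\nu\gamma_1$. Since $J^2=K^2+gg^T$, the rank-one determinant formula evaluates the second sum as
$$-\log\frac{\det(I-\nu J^2)}{\det(I-\nu K^2)}-\nu\|g\|^2=-\log(1-\gamma_0)-\nu\|g\|^2.$$
The limit is therefore $F(a,c)$. ∎

### A.6 For $a=\infty$, a Change of Measure and a Confinement Estimate

In this section and the next, assume $a=\infty$ and $-\infty<c<0$.

Write the eigenvalues of the positive matrix $(\sqrt{p_{xy}})$ as $\sqrt\lambda$ and $\kappa\sqrt\lambda$, with $0<\kappa<1$. Then $\lambda(1+\kappa^2)=1$ and $\lambda\kappa=\sqrt D$. So $\kappa^2\sim\log n/n$ and $\lambda=1-D+O(D^2)$.

Write the unit Perron vector as $(\sqrt{\pi_0},\sqrt{\pi_1})$, where $r:=\pi_1\le1/2$. Put $\zeta_x=(x-r)/\sqrt{r(1-r)}$. The spectral decomposition gives
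$$p_{xy}=\lambda\pi_x\pi_ye^{2\ell(x,y)},\qquad\text{where }e^{\ell(x,y)}=1+\kappa\zeta_x\zeta_y.\tag{11}$$
Let $u=\kappa(1-r)/r=\max_{x,y}|\kappa\zeta_x\zeta_y|$. By (11), $1/\theta=e^{\ell(0,0)+\ell(1,1)-2\ell(0,1)}\ge1+u$ and $p\le r+(r+\kappa)^2$. With (6), these give
$$u=o(\log n),\qquad pu=O(\kappa).\tag{12}$$
Also, for large $n$,
$$|\ell(x,y)|\le2\kappa+x\log(1+u).\tag{13}$$

Let $\varphi(t)=(1+t)\log(1+t)-t$. For $t\ge-1/2$,
$$\varphi(t)\asymp\frac{t^2\log(2+|t|)}{2+|t|},\qquad(1+t)\log^2(1+t)\le C\varphi(t)\log(2+|t|).$$
Under the probability law $\pi_x\pi_ye^{\ell(x,y)}$, the mean of $\ell$ is $m_1=\sum\pi_x\pi_y\varphi(\kappa\zeta_x\zeta_y)$. Its second moment is thus $O(m_1\log(2+u))$. Moreover $r^2\varphi(u)\le m_1\le\kappa^2$ and $ru\ge\kappa/2$. By (12), it follows that $nm_1=O(\log n)$ and $nm_1/\log(2+u)\to\infty$.

Set
$$k=\lceil nm_1\rceil,\quad N=n-2k,\quad m=Nm_1,\quad\mu=n\lambda^N,\quad\epsilon=\min(|c|/2,1/4).$$
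Then $k\to\infty$, $k=O(\log n)$, $m\sim k$ and $\mu\to e^{|c|}$.

Extend $\pi$ to $\{0,1\}^N$ as a product measure, and extend $\ell$ by summing over coordinates. The kernel $\mathcal P(\xi,\xi')=\pi(\xi')e^{\ell(\xi,\xi')}$ is Markov and reversible with respect to $\pi$. For a stationary step, the moment bounds above give
$$\mathbb E\,|\ell(\xi,\xi')-m|=o(k).\tag{14}$$
Since $N\kappa^3u\to0$, we also have, uniformly in $\xi$ and $\xi'$,
$$\mathcal P^4(\xi,\xi')=\pi(\xi')\prod_{i=1}^N\left(1+\kappa^4\zeta_{\xi(i)}\zeta_{\xi'(i)}\right)=(1+o(1))\,\pi(\xi').\tag{15}$$

On cyclic sequences $(\xi_1,\dots,\xi_{2k})$, define the measure $\mathbb M=\prod_{i=1}^{2k}\mathcal P(\xi_i,\xi_{i+1})$. Its total mass is $(1+\kappa^{2k})^N=1+o(1)$. Under $\mathbb M$ we write $w_i=\ell(\xi_i,\xi_{i+1})$. For any $w\in\mathbb R^{2k}$ put
$$s(w)=\sum_i(-1)^iw_i,\qquad\operatorname{osc}(w)=\max_{\mathcal J}\Big|\sum_{i\in\mathcal J}(-1)^i(w_i-m)\Big|.$$
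The maximum is over cyclic intervals, including the whole cycle.

**Lemma 7.** $\mathbb M\big(s(w)\ge0,\ \operatorname{osc}(w)\le\epsilon k\big)\ge e^{-o(k)}$.

**Proof.** Rotation by one place preserves $\mathbb M$ and $\operatorname{osc}$, and changes the sign of $s$. So we may drop the condition $s\ge0$ at the cost of a factor $2$.

Put $\eta=\epsilon k/16$. Call a step *typical* if $|\ell-m|\le\eta$. Call a state *good* if, with probability at least $0.9$, the first four steps from it are all typical. By (14), the set $\mathcal G$ of good states has $\pi(\mathcal G)=1-o(1)$.

Consider eight-step walks from a good state $\xi$ to a good state $\xi'$. By (15) their total weight is $(1+o(1))\pi(\xi')$. Those with an atypical step among the first four have weight at most $(0.1+o(1))\pi(\xi')$. By reversibility, the same holds for the last four. Thus the walks with eight typical steps have weight at least $\pi(\xi')/2$.

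On $L^2(\mathcal G\times[-\eta,\eta],\ \pi\otimes dx/2\eta)$, with functions extended by zero, define
$$(\mathcal T\phi)(\xi,x)=\sum_{\xi'}\mathcal P(\xi,\xi')\,\phi\big(\xi',\ \ell(\xi,\xi')-m-x\big).$$
This operator is self-adjoint, because $\mathcal P$ is reversible and $x\mapsto\ell-m-x$ is a measure-preserving involution. By (14),
$$\langle1,\mathcal T1\rangle=\mathbb E\Big[\mathbf 1\{\xi,\xi'\in\mathcal G\}\Big(1-\frac{|\ell(\xi,\xi')-m|}{2\eta}\Big)_+\Big]=1-o(1).$$
Since $\|1\|\le1$, the spectral theorem and Jensen's inequality give
$$\langle1,\mathcal T^{2k-8}1\rangle\ge\langle1,\mathcal T1\rangle^{2k-8}=e^{-o(k)}.$$

To interpret the left side, run the stationary chain, take $x_1$ uniform on $[-\eta,\eta]$, and set $x_{i+1}=w_i-m-x_i$. The left side is the probability that $\xi_i\in\mathcal G$ and $|x_i|\le\eta$ for all $i\le2k-7$. On this event the alternating sum of $w_i-m$ over any interval in $[1,2k-8]$ telescopes, and has absolute value at most $2\eta$. Closing the walk with eight typical steps gives $\operatorname{osc}(w)\le12\eta\le\epsilon k$, and loses at most a factor $2$ in measure. ∎

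### A.7 For $a=\infty$ and $c<0$, the Total Likelihood Ratio Diverges

**Proposition 8.** *Under the assumptions of Section A.6, $\sum_\sigma R_\sigma\to\infty$ in probability.*

**Proof.** Let $\sigma=(v_1\cdots v_k)$ be a $k$-cycle, and let $U$ contain its support. Define $w^U_\sigma\in\mathbb R^{2k}$ by its coordinates
$$w_{2i-1}=\sum_{x\notin U}\ell(A_{v_ix},B_{v_ix}),\qquad w_{2i}=\sum_{x\notin U}\ell(A_{v_ix},B_{v_{i+1}x}).$$
We call these the *vertex weights* and *arc weights*, respectively. Write $w_\sigma$ when $U$ is the support itself.

Let $\chi_0$ equal $1$ on $(-\infty,0]$, equal $0$ on $[1,\infty)$, and be linear in between. Put
$$\chi(t,w)=\chi_0(-t)\,\chi_0(\operatorname{osc}(w)-\epsilon k),\qquad Z_\sigma=\sqrt{R_\sigma}\;\chi\left(\tfrac12\log R_\sigma,\,w_\sigma\right).$$
Let $Z$ be the sum of $Z_\sigma$ over all $k$-cycles. Since $Z_\sigma\le eR_\sigma$, it suffices to prove that $\mathbb EZ\to\infty$ and $\mathbb EZ^2\le(1+o(1))(\mathbb EZ)^2$.

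**Removing internal pairs.** In each calculation, choose a set $U$ of size $2k$ containing the supports of the one or two cycles involved. Put
$$s_\sigma=s(w^U_\sigma),\qquad\Gamma=\sum_{f\subset U}\big(2\kappa+A_f\log(1+u)\big).$$
The variable $\Gamma$ is independent of all the weights $w^U$. By (12), for each fixed $C\ge1$,
$$\mathbb Ee^{C\Gamma}\le\left[e^{2C\kappa}\left(1+Cpu(1+u)^{C-1}\right)\right]^{2k^2}=1+O(n^{-0.4}).\tag{16}$$
By (11), $\frac12\log R_\sigma=\sum_f[\ell(A_f,B_{\sigma f})-\ell(A_f,B_f)]$. So (13) gives
$$\left|\tfrac12\log R_\sigma-s_\sigma\right|\le2\Gamma,\qquad\|w_\sigma-w_\sigma^U\|_1\le2\Gamma.\tag{17}$$
The function $\chi$ is $1$-Lipschitz for the $\ell^1$ norm, and hence
$$\left|Z_\sigma-e^{s_\sigma}\chi(s_\sigma,w^U_\sigma)\right|\le e^{s_\sigma}\left(e^{6\Gamma}-1\right).\tag{18}$$

**The first moment.** Restrict the rows $B_{v_1},A_{v_1},B_{v_2},A_{v_2},\dots$ to the columns outside $U$, and call them $\xi_1,\dots,\xi_{2k}$. By (11), for every function $\phi$,
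$$\mathbb E\left[e^{s_\sigma}\phi(w^U_\sigma)\right]=\lambda^{Nk}\int\phi(w)\,d\mathbb M.\tag{19}$$
Let $\alpha_n=\int\chi(s(w),w)\,d\mathbb M$. Lemma 7 gives $\alpha_n=e^{o(k)}$, which is $n^{o(1)}$. By (16), (18) and (19),
$$\mathbb EZ_\sigma=\lambda^{Nk}\left(\alpha_n+O(n^{-0.4})\right)\sim\lambda^{Nk}\alpha_n.$$
There are $(1+o(1))n^k/k$ cycles, so $\mathbb EZ=\mu^ke^{o(k)}\to\infty$.

**Disjoint cycles.** If $\sigma$ and $\tau$ have disjoint supports, then $w^U_\sigma$, $w^U_\tau$ and $\Gamma$ are independent. The same three equations give
$$\mathbb EZ_\sigma Z_\tau\le\lambda^{2Nk}\left(\alpha_n^2+O(n^{-0.4})\right).$$
These pairs contribute at most $(1+o(1))(\mathbb EZ)^2$.

**Equal cycles.** If $Z_\sigma\ne0$, then $s(w_\sigma)\le\epsilon k+1$. By (17), $Z_\sigma^2\le e^{\epsilon k+1+6\Gamma}e^{s_\sigma}$. The diagonal therefore contributes $O(e^{\epsilon k}\mu^k)$. This is $o((\mathbb EZ)^2)$, because $\log\mu\to|c|\ge2\epsilon$.

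**Overlapping cycles.** Suppose $\sigma\ne\tau$ share $j\ge1$ vertices. Their common vertices and common arcs form $b\ge1$ disjoint paths. Each path has one more vertex than it has arcs. If $Z_\sigma\ne0$, then on each path the arc weights of $w_\sigma$ minus its vertex weights sum to at most $-m+\epsilon k+1\le-k/2$.

Let $\Sigma$ be the sum of these differences over the $b$ paths, computed with $w^U_\sigma$ instead. By (17), $\Sigma\le-bk/2+2\Gamma$ whenever $Z_\sigma\neq0$. Hence
$$Z_\sigma Z_\tau\le e^{6\Gamma-bk/2}\,e^{s_\sigma+s_\tau-\Sigma}.$$
In the last exponent, each arc of the union of the two cycles has coefficient $1$, and each vertex has coefficient $-1$.

Form a bipartite graph $\mathcal B$ whose nodes are the rows $A_v$ and $B_v$ of the $2k-j$ vertices in the union. Join $A_v$ to $B_v$ for every vertex $v$, and join $A_v$ to $B_{v'}$ for every arc $(v,v')$. This graph is simple and has maximum degree at most $3$. By (11),
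$$\mathbb Ee^{s_\sigma+s_\tau-\Sigma}=\lambda^{N(2k-j)}\Big(\mathbb E\prod_{\{i,i'\}\in E(\mathcal B)}\big(1+\kappa\zeta^{(i)}\zeta^{(i')}\big)\Big)^N,\tag{20}$$
where the $\zeta^{(i)}$ are independent copies of $\zeta$ under $\pi$.

Expand the product over sets of edges. We have $\mathbb E\zeta=0$, $\mathbb E\zeta^2=1$ and $\kappa(\mathbb E\zeta^3)^2\le u\le\log n$. A nonempty edge set contributes only if every node it touches has degree $2$ or $3$, and it then touches $t\ge4$ nodes. If $t_3$ of them have degree $3$, its contribution is
$$\kappa^{t+t_3/2}(\mathbb E\zeta^3)^{t_3}\le\big(\kappa\sqrt{\log n}\big)^t.$$
There are at most $(32k)^t$ such edge sets. The expectation inside (20) is thus $1+O(n^{-2+o(1)})$, and its $N$th power is $1+o(1)$. Consequently, for large $n$,
$$\mathbb EZ_\sigma Z_\tau\le2\lambda^{N(2k-j)}e^{-bk/2}.$$

Given $\sigma$, $j$ and $b$, there are at most $k^{3b}n^{k-j}$ choices of $\tau$: choose the endpoints of the common paths, their positions in $\tau$, and the other vertices. Since $\mu\ge1$, the overlapping pairs contribute at most
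$$2\sum_{j=1}^k\mu^{2k-j}\sum_{b\ge1}\left(k^3e^{-k/2}\right)^b\le\mu^{2k}e^{-k/2+o(k)}=o\left((\mathbb EZ)^2\right).$$

Chebyshev's inequality now gives $Z/\mathbb EZ\to1$ in probability. ∎

### A.8 Proof of Theorem 1, Part iii

If $a=\infty$ and $-\infty<c<0$, the claim follows from Proposition 8 and (2).

Next let $0<a<\infty$ and $-\infty<c\le c_*(a)$, so that $\nu\|J\|^2\ge1$. The operator $K$ has a nonnegative top eigenvector, whose inner product with $g$ is positive. Since $J^2=K^2+gg^T$, we get $\|K\|<\|J\|$. Monotonicity of eigenvalues gives
$$\operatorname{tr}J^{2k}-\operatorname{tr}K^{2k}\ge\|J\|^{2k}-\|K\|^{2k},$$
so the second series in (10) diverges. By the Poisson approximation of Section A.5, with $M$ arbitrarily large, the number of obstructions of the fourth kind tends to infinity in probability. Each is a rival and so has $R_\sigma\ge1$. Again (2) applies.

It remains to treat $c=-\infty$. If $a>0$, then $npq/\log n\to\infty$. We can therefore raise $\varrho$ until $nD-\log n$ equals a finite value already covered, and the claim follows from the monotonicity of $P_n^*$.

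If $a=0$, then (7) gives $np_{11}-\log n\to-\infty$. The number of isolated vertices of $H$ then tends to infinity in probability (Bollobás, 2001, Chapter 3). Every nontrivial permutation of these vertices fixes all edges of $H$, so it is a rival. Thus (2) gives $P_n^*\to0$. ∎
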